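# The Error Exponent of Truthful Forecasting Competitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecasting or machine learning competition must choose one of $n$ contestants from their predictions on $m$ events. With honest contestants, the probability of missing the best accuracy by more than $\epsilon$ can be made to decay in $m$ with exponent of order $\epsilon^2$, whatever $n$ is. Contestants who want to win need not be honest, and the best known exactly truthful mechanism guarantees only an exponent of order $\epsilon^2/n$. We determine the optimal failure probability under the incentive constraint of Witkowski et al. Up to constant factors it is
$$\exp\big(-\Theta(m\epsilon^2/\log^2 n)\big)$$
for all $n\ge2$, all $m$ and all $\epsilon\le 1/160$. Equivalently, confidence $1-\delta$ takes $\Theta(\epsilon^{-2}\log^2 n\,\log(1/\delta))$ events. The cost of the number of contestants and the cost of confidence add for honest contestants, but they multiply under truthfulness. Our mechanism combines sample splitting with a high-order linearization of exponential weights. The lower bound holds for every truthful mechanism and is proved by continuing the correlation between contestants to an imaginary value.

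## 1 Introduction

Competitions are a standard way to compare human forecasters and machine learning models. The usual rule awards the prize to the highest total score. Even when the score is proper, this rule rewards misreporting, because a contestant may give up expected score for a better chance of finishing first [4, 5]. Witkowski et al. [1] introduced competitions in which honest reporting is exactly optimal. Frongillo et al. [2] then asked how many events are needed to select an $\epsilon$-optimal contestant with probability $1-\delta$, and how much of this number is due to incentives.

For exactly truthful mechanisms the known bounds are far apart. The event-lottery mechanism of [1] needs $O(n\epsilon^{-2}\log(n/\delta))$ events, and no mechanism in a broad class of lotteries avoids the factor $n$ [2]. Exponential weights needs only $O(\epsilon^{-2}\log(n/\delta))$ events, but is only approximately truthful [2]. To our knowledge, the only published lower bounds that cover all truthful mechanisms are those that already hold for honest contestants.

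High confidence is a particular obstacle, since the usual amplification arguments are unavailable. In a vote over repeated competitions, many near-optimal contestants can split the vote. In a playoff, each contestant cares who else qualifies, which changes the incentives in the earlier rounds.

We determine the answer in all three parameters. Our contributions are the following.

- We construct a strictly truthful mechanism with failure probability at most $e\cdot\exp(-cm\epsilon^2/\log^2n)$ (Theorem 3.3).
- We show that every truthful mechanism fails with probability at least $\frac1{10}\exp(-Cm\epsilon^2/\log^2 n)$ (Theorem 4.1). The loss of $\log^2 n$ therefore persists in the exponent when $n$ is fixed and $m\to\infty$.
- We show that near-ties cause this loss. If one contestant is promised to lead by $\epsilon$, a truthful mechanism attains an exponent of order $\epsilon^2$ (Theorem 3.2).

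**Organization.** Section 2 defines the model. Section 3 gives the mechanisms, Section 4 gives the lower bound, and Section 5 discusses the scope of the results. Related work and the remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Competitions and Incentives

There are $n\ge2$ forecasters and $m$ binary events. Forecaster $j$ reports $r_{jt}\in[0,1]$ for event $t$, whose outcome is $y_t\in\{0,1\}$. A *mechanism* is a measurable map from the reports $R=(r_{jt})$ and the outcomes $y$ to a probability vector $M(R,y)$ on $[n]$. The winner is drawn from this vector, and each forecaster wants to maximize her probability of winning.

A *belief* of forecaster $j$ is a product law $D=D_1\otimes\dots\otimes D_m$. Here $D_t$ is a joint law of $y_t$ and the other forecasters' reports on event $t$. Write $p_t=D_t(y_t=1)$.

**Definition 2.1** ([1]). A mechanism is *truthful* if, for every $j$ and every belief $D$, the report $r_j=(p_1,\dots,p_m)$ maximizes $\mathbb E_D M_j(R,y)$. It is *strictly truthful* if this maximizer is always unique.

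The strict version is called strict incentive compatibility under belief independence in [1, 3]. It covers Bayesian forecasters, who regard their rivals' reports as informative about the outcome.

### 2.2 Accuracy and Scores

The outcomes are independent with unknown means $\theta_t\in[0,1]$. The *accuracy* of forecaster $j$ is
$$a_j=1-\frac1m\sum_t(r_{jt}-\theta_t)^2,$$
and she is *$\epsilon$-optimal* if $a_j\ge\max_l a_l-\epsilon$. Accuracies are unobserved, but their differences have unbiased estimates. Let $S_{jt}=1-(r_{jt}-y_t)^2\in[0,1]$ be the quadratic score, and let a bar denote a row average. Then
$$\mathbb E[\bar S_j-\bar S_l]=a_j-a_l. \tag{1}$$

### 2.3 Problem Statement

For $\epsilon\in(0,1]$, the failure probability of a mechanism is
$$\operatorname{err}_\epsilon(M)=\sup_{R,\theta}\ \mathbb P(\text{the winner is not $\epsilon$-optimal}).$$
Let $\delta^*(n,m,\epsilon)$ be its infimum over truthful mechanisms. The *event complexity* is the least $m$ for which some truthful mechanism has $\operatorname{err}_\epsilon(M)\le\delta$.

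Throughout, $c$ and $C$ are positive absolute constants and $\mathrm i=\sqrt{-1}$. We write $\|\cdot\|$ for the maximum norm on $\mathbb C^n$, and $B(x,r)$ for the closed complex ball in this norm.

## 3 Selection Mechanisms

Both of our mechanisms split the events, so that a forecaster and her rivals are never scored on the same event. Forecaster $n$ receives the probability that the others leave unused.

For each $j<n$, define a random matrix $Z^{(j)}\in[0,1]^{n\times m}$. Given $(R,y)$, its columns are independent. Column $t$ is chosen uniformly from the three vectors
$$I_{jt}\,e_j,\qquad I_{nt}\,e_n,\qquad \sum_{l\ne j,n}S_{lt}\,e_l,$$
where $I_{lt}\sim\mathrm{Bernoulli}(S_{lt})$. Thus $\mathbb E[Z^{(j)}\mid R,y]=S/3$ for every $j$.

Given measurable $\Phi_j:[0,1]^{n\times m}\to[0,1]$ and a constant $c_0>0$, set
$$M_j(R,y)=c_0\,\mathbb E\big[\Phi_j(Z^{(j)})\mid R,y\big]\quad(j<n),\qquad M_n=1-\sum_{j<n}M_j. \tag{2}$$

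**Lemma 3.1** (Splitting gives truthfulness). *Suppose that each $\Phi_j$, $j<n$, is nondecreasing in every entry of row $j$ and nonincreasing in every entry of row $n$. If $M_n\ge0$ for all $(R,y)$, then (2) is a truthful mechanism. It is strictly truthful if the monotonicity is strict.*

The proof is in Appendix B. The difficulty is that different forecasters use different splits. We must keep their probabilities from summing to more than one while wasting almost nothing.

### 3.1 A Margin Rule

**Selection rule.** A simple solution is to require a clear lead. Put $\nu=ne^{-m\epsilon^2/72}$, and use (2) with
$$c_0=\frac1{1+\nu},\qquad \Phi_j(z)=\mathbf 1\{\bar z_j>\bar z_l+\epsilon/6\text{ for all }l\ne j\}.$$

**Theorem 3.2** (Error control with a clear leader). *The margin rule is a truthful mechanism. If $a_{j^*}\ge a_l+\epsilon$ for all $l\ne j^*$, it selects $j^*$ with probability at least $1-2\nu$.*

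The proof is in Appendix B.

### 3.2 The Optimal Mechanism

**Motivation.** When the leaders are nearly tied, nobody clears the margin and the prize falls to forecaster $n$. We want instead a rule $\Phi$ whose coordinates sum to one and which is almost affine in each column. Then $\mathbb E\Phi_j(Z^{(j)})$ is almost $\Phi_j(S/3)$, whichever split is used. Exponential weights is nearly affine at a small learning rate, but the accumulated second-order error is only polynomially small. We remove this error to high order.

#### 3.2.1 Selection Rule

Fix an integer $\kappa\ge1$. The target failure probability is $e^{-\kappa}$. Set
$$K=5\kappa,\qquad k=10K,\qquad \eta=\frac1{100\sqrt{mk}},\qquad \gamma=e^{-8K}. \tag{3}$$

**Base rule.** Place the forecasters at the leaves of a binary tree, and identify each node with its set of leaves. The children of the root are $\{n\}$ and $[n-1]$. The subtree on $[n-1]$ is balanced, so the whole tree has depth $h=1+\lceil\log_2(n-1)\rceil$. For $x\in\mathbb R^n$ and nonempty $A\subseteq[n]$, let
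$$W_A(x)=\sum_{j\in A}e^{x_j/4},\qquad J=\lfloor\kappa/h\rfloor,\qquad \operatorname{Maj}(\pi)=\mathbb P\big(\mathrm{Bin}(2J+1,\pi)>J\big).$$
Walk down from the root, moving from a node $A$ to its child $A'$ with probability $\operatorname{Maj}(W_{A'}/W_A)$. This is well defined because $\operatorname{Maj}(\pi)+\operatorname{Maj}(1-\pi)=1$. Let $F_j(x)$ be the probability of reaching leaf $j$. For $J=0$ this is ordinary exponential weights.

**Linearization.** For vectors $V=(v_1,\dots,v_m)$ and an entire function $P$ on $\mathbb C^n$, define
$$\Lambda_VP=\Big[\prod_{t=1}^m(1+\partial_{v_t})P\Big](0),$$
where $\partial_v$ is the derivative in direction $v$. This keeps the part of $P(\sum_tv_t)$ that is affine in each $v_t$. Let $T_xf$ be the Taylor polynomial of $f$ of degree $k$ at $x$. For $z\in[0,1]^{n\times m}$ with columns $z_t$, put
$$\mathcal Lf(z)=\Lambda_V(T_xf),\qquad\text{where } v_t=\eta z_t,\quad x=\sum_tv_t. \tag{4}$$
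The function $\mathcal Lf$ fails to be affine in a column only through the expansion point $x$.

> **Algorithm 1: Linearized exponential weights with splitting**
>
> *Input:* reports $R$, outcomes $y$, confidence parameter $\kappa$.
>
> 1. Let $\Phi_j=\mathcal LF_j$ for $j\in[n]$.
> 2. For $j<n$, let $M_j=e^{-\gamma}\,\mathbb E[\Phi_j(Z^{(j)})\mid R,y]$.
> 3. Let $M_n=1-\sum_{j<n}M_j$, and draw the winner from $M$.

#### 3.2.2 Error Control

**Theorem 3.3** (Upper bound). *If $m\ge C\kappa\,\epsilon^{-2}\log^2n$, then Algorithm 1 is a strictly truthful mechanism with $\operatorname{err}_\epsilon(M)\le e^{-\kappa}$. Consequently, for all $n\ge2$, $m\ge1$ and $\epsilon\in(0,1]$,*
$$\delta^*(n,m,\epsilon)\le e\cdot\exp(-cm\epsilon^2/\log^2n).$$

The proof uses a notion of stability that controls derivatives of all orders, with no dependence on $n$.

**Definition 3.4.** A function $f=e^g$ is *$K$-stable* if $g$ is holomorphic on a neighborhood of $\{X\in\mathbb C^n:\|\operatorname{Im}X\|\le1\}$, is real on $\mathbb R^n$, and satisfies
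$$|g(X)-g(x)|\le K\qquad\text{for all }x\in\mathbb R^n,\ X\in B(x,1).$$
Let $\mathcal C_K$ be the set of nonempty finite sums of $K$-stable functions.

**Proposition 3.5** (Stability and accuracy of the base rule). *Every $F_j$ lies in $\mathcal C_K$. For $j<n$, so do $\partial_jF_j$ and $-\partial_nF_j$. Moreover, for every $x\in\mathbb R^n$,*
$$\sum_{j:\ x_j<\max_lx_l-48h}F_j(x)\le e^{-10\kappa}.$$

In the next two theorems, $m\ge K$, $f\in\mathcal C_K$, $z\in[0,1]^{n\times m}$, and $x$ is as in (4).

**Theorem 3.6** (Positivity). *We have $e^{-K}f(x)\le\mathcal Lf(z)\le e^Kf(x)$.*

The lower bound is the delicate part. The correction terms in $\mathcal Lf$ have both signs and can exceed $f(x)$ by a factor exponential in $K$, so they cannot be bounded one at a time.

**Theorem 3.7** (Monotonicity and invariance under splitting).

1. *If $\partial_jf\in\mathcal C_K$, then $\partial\mathcal Lf/\partial z_{jt}>0$ for all $t$. If $-\partial_jf\in\mathcal C_K$, these derivatives are negative.*
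2. *If $Z\in[0,1]^{n\times m}$ has independent columns and mean $z$, then*
$$(1-\gamma)\,\mathcal Lf(z)\le\mathbb E\,\mathcal Lf(Z)\le e^\gamma\,\mathcal Lf(z).$$

These three results are proved in Appendices C, D and E.

**Proof of Theorem 3.3.** For $C$ large enough we have $m\ge K$. The operator $\mathcal L$ is linear and $\mathcal L1=1$, so $\sum_j\Phi_j=1$. By Proposition 3.5 and Theorem 3.6, every $\Phi_j$ is positive. Theorem 3.7(2) gives
$$(1-2\gamma)\,\Phi_j(S/3)\le M_j\le\Phi_j(S/3)\qquad(j<n).$$
Hence $M$ is a probability vector within total variation distance $2\gamma$ of $\Phi(S/3)$. It is strictly truthful by Proposition 3.5, Theorem 3.7(1) and Lemma 3.1.

At $z=S/3$ we have $x_j=\eta m\bar S_j/3$. A gap of $48h$ in $x$ corresponds to a gap in average score of
$$\frac{144h}{\eta m}=14400\,h\sqrt{k/m}.$$
Since $h\le3\log_2n$, this is at most $\epsilon/2$ for $C$ large enough. By Proposition 3.5 and Theorem 3.6, the forecasters with $\bar S_j<\max_l\bar S_l-\epsilon/2$ therefore receive total probability at most $e^{K-10\kappa}+2\gamma$.

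By (1) and Hoeffding's inequality, this set contains every forecaster who is not $\epsilon$-optimal, except with probability $ne^{-m\epsilon^2/8}\le e^{-5\kappa}$. The failure probability is at most $2e^{-5\kappa}+2\gamma\le e^{-\kappa}$.

For the last claim, take $\kappa=\lfloor m\epsilon^2/(C\log^2n)\rfloor$. The claim is trivial if this is zero. ∎

## 4 A Matching Lower Bound

**Theorem 4.1** (Lower bound). *Let $n\ge2$, $m\ge1$ and $0<\epsilon\le1/160$, and put $\beta=160\epsilon/\log n$. Every truthful mechanism satisfies*
$$\operatorname{err}_\epsilon(M)\ge\tfrac1{10}\exp(-40m\beta^2).$$

Incentives enter the proof only through the following lemma. It says that a calibrated forecaster's chance of winning cannot depend on how her report is coupled to her rivals' reports, given the outcome.

**Lemma 4.2** (Decoupling). *Let $M$ be truthful and fix $j$. Let $\mathcal D$ and $\mathcal D'$ be finitely supported laws of one column $(y,r_j,r_{-j})$. Suppose they give the same law to $(y,r_j)$ and the same law to $(y,r_{-j})$. Suppose also that $r_j\in(0,1)$ and $\mathbb P(y=1\mid r_j)=r_j$. Then*
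$$\mathbb E_{\mathcal D^{\otimes m}}M_j=\mathbb E_{\mathcal D'^{\otimes m}}M_j.$$

### 4.1 The Hard Instance

Assume for now that $\log n\ge160$, so that $\beta\le\epsilon$. Put
$$\rho=n^{-1/4},\qquad d=\tfrac1{10}+m\beta^2,\qquad\alpha=\tfrac12e^{-d}.$$

**Types.** Each forecaster independently receives a complex number $s$ as her type.

- With probability $\alpha$ her type is $s=1$, and we call her a *novice*.
- Otherwise $s=\rho+\mathrm i\omega$, where $\omega$ has density proportional to $e^{-d\omega^2}$ on $|\omega|\le\sqrt{1-\rho^2}$. These types form a vertical chord of the unit circle.

**Events.** Fix $b\in[-1,1]$. For each $t$, independently draw $\theta_t$ uniformly from $\{1/4,3/4\}$, $U_t$ uniformly from $[0,1]$, and a sign $\xi_t$ with mean $b$. Then draw $y_t\sim\mathrm{Bernoulli}(\theta_t)$. A forecaster of type $s$ is *informed* about event $t$ if
$$U_t\le\tfrac12-\beta\log|s|-\tfrac18\xi_t\arg s.$$
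The right side lies in $[0,1]$, because $0\le-\beta\log|s|\le40\epsilon\le1/4$ and $|\arg s|\le\pi/2$.

She reports $\theta_t$ if informed and $1/2$ otherwise. Given the types, every forecaster is calibrated. A forecaster of type $s$ is informed with probability
$$\mu(s,b)=\tfrac12-\beta\log|s|-\tfrac b8\arg s. \tag{5}$$
At the imaginary value $b=8\beta\mathrm i$, this becomes the holomorphic function $\frac12-\beta\log s$. We can then move the chord onto the unit circle, where the real part of (5) equals the value for a novice. This gives the following bound.

**Proposition 4.3** (Novices must sometimes win). *When $b=0$, every truthful mechanism selects a novice with probability at least $\frac1{2\pi}\exp(-3d-37m\beta^2)$.*

Lemma 4.2 and Proposition 4.3 are proved in Appendix F.

### 4.2 The Failure Probability

**Proof of Theorem 4.1.** We first treat the small cases. Let forecaster 1 always report $1$, let the others always report $0$, and let $\theta_t\equiv\frac12\pm\epsilon$. The accuracy gap is $\pm2\epsilon$, so an $\epsilon$-optimal winner identifies the sign. The Kullback–Leibler divergence between the two outcome laws is
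$$2m\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le9m\epsilon^2.$$
By the Bretagnolle–Huber inequality [14], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $\operatorname{err}_\epsilon(M)\ge\frac14e^{-9m\epsilon^2}$. This proves the theorem if $\log n<160$ or $m\epsilon^2<1/10$.

Otherwise, use the hard instance with $b=0$. Call a forecaster *strong* if her type is $\rho+\mathrm i\omega$ with $|\omega|\le\rho$. Since $e^{-d(\rho+u)^2}\le e^{-d\rho^2}e^{-du^2}$ for $u\ge0$, we have $\mathbb P(|\omega|>\rho)\le e^{-d\rho^2}$. A given forecaster thus fails to be strong with probability at most
$$\alpha+(1-\alpha)e^{-d\rho^2}\le e^{-d\rho^2/2},$$
where we used $\alpha\le\frac12e^{-d\rho^2/2}$. So a strong forecaster exists except with probability $e^{-d\sqrt n/2}\le e^{-100d}$.

Condition on the types and fix a strong forecaster. She has $|s|\le\sqrt2\rho$, so
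$$\mu(s,0)-\tfrac12\ge\tfrac15\beta\log n=32\epsilon.$$
All novices are informed on the same events, namely those with $U_t\le1/2$. By Hoeffding's inequality, her fraction of informed events exceeds theirs by more than $16\epsilon$, except with probability $e^{-128m\epsilon^2}$. Each uninformed event costs $1/(16m)$ in accuracy. So in this case no novice is $\epsilon$-optimal.

Given $(R,\theta)$, the outcomes are independent with means $\theta_t$. The failure probability on this random instance is therefore at most $\operatorname{err}_\epsilon(M)$. Using Proposition 4.3, $\beta\le\epsilon$ and $m\epsilon^2\ge1/10$,
$$
\begin{aligned}
\operatorname{err}_\epsilon(M)&\ge\frac{e^{-0.3}}{2\pi}e^{-40m\beta^2}-e^{-100d}-e^{-128m\epsilon^2}\\
&\ge\big(0.117-e^{-10}-e^{-8.8}\big)e^{-40m\beta^2}\ \ge\ \tfrac1{10}e^{-40m\beta^2}.\qquad∎
\end{aligned}
$$

Theorems 3.3 and 4.1 together give the main result.

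**Corollary 4.4.** *For $n\ge2$, $\epsilon\le1/160$ and $\delta\le1/20$, the event complexity of truthful competitions is*
$$\Theta\!\left(\frac{\log^2n\,\log(1/\delta)}{\epsilon^2}\right).$$
*The same holds for strictly truthful competitions. For fixed $n$ and $\epsilon$, the lower and upper limits of $-\frac1m\log\delta^*(n,m,\epsilon)$ as $m\to\infty$ are both $\Theta(\epsilon^2/\log^2n)$. All implied constants are absolute.*

## 5 Conclusion

Exact truthfulness divides the error exponent of a forecasting competition by $\Theta(\log^2n)$, and this loss disappears when a clear leader is promised.

The results concern the number of events. The constants are large, the mechanism is tuned to its target confidence, and we do not claim a polynomial-time implementation. The upper bound also holds under the weaker notion of truthfulness in [2], where rivals' reports are treated as fixed. The lower bound uses beliefs under which rivals' reports are informative, so it does not apply to that weaker notion.

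## Appendix A: Related Work

### A.1 Forecasting Competitions

The model and the event-lottery mechanism are due to Witkowski et al. [1], who analyzed it under the promise of a clear leader. Frongillo et al. [2] removed the promise and proved the bound $5(n-1)\epsilon^{-2}\log(4(n-1)/\delta)$ for $n\ge3$. They also proved an $\Omega(n\log n)$ lower bound for a class of lottery mechanisms, and an $\Omega(\epsilon^{-2}\log n)$ lower bound without incentives. Their approximately truthful mechanism was extended to correlated events in [6].

In the online version of the problem, Freeman et al. [7] treat myopic experts. Komiyama et al. [3] obtain regret $\tilde O(\sqrt{mn})$ for forward-looking experts and conjecture that the factor $\sqrt n$ is necessary. Lemma 3.1 uses the device, found in [1, 3], of turning scores into independent lotteries and applying a monotone rule.

### A.2 Techniques

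Dimension-free bounds on first and second differences of exponential weights are combined with sample splitting in [8, 9]. Definition 3.4 is an all-orders form of such bounds. Repeated comparisons on a tournament tree are standard in noisy computation [10]. The operator $\Lambda_V$ is a discrete relative of unbiased estimation by the backward heat equation [11].

Lemma 4.2 rests on the convex-function description of proper scoring rules [12]. Complex analysis has been used to determine sample complexities in other problems, such as population recovery [13].

## Appendix B: Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** Fix $j<n$, a belief $D$ of forecaster $j$, and a report $r_j$. Her expected score on event $t$ is
$$\sigma_t=1-p_t(1-p_t)-(r_{jt}-p_t)^2.$$
Since $D$ is a product law, the columns of $Z^{(j)}$ remain independent after averaging over $D$. Column $t$ has law
$$\tfrac13\big(\sigma_t\delta_{e_j}+(1-\sigma_t)\delta_0\big)+\tfrac23\nu_t,$$
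where the probability measure $\nu_t$ does not depend on $r_j$. So $\mathbb E\Phi_j(Z^{(j)})$ depends on $r_j$ only through $(\sigma_t)$, and it is affine in each $\sigma_t$. Its derivative in $\sigma_t$ is one third of the expected change in $\Phi_j$ when column $t$ changes from $0$ to $e_j$. This is nonnegative, and it is positive under strict monotonicity. Each $\sigma_t$ is uniquely maximized at $r_{jt}=p_t$, which proves the claim for $j$.

For forecaster $n$, the same argument with $e_n$ shows that every $\mathbb E\Phi_j(Z^{(j)})$, $j<n$, is nonincreasing in each of her expected scores. Under strict monotonicity it is strictly decreasing. The claim for $M_n$ follows. ∎

**Proof of Theorem 3.2.** Fix $(R,y)$ and let $l$ maximize $\bar S_l$. For $j\ne l$ with $j<n$, the difference $\bar Z^{(j)}_j-\bar Z^{(j)}_l$ is an average of $m$ independent variables in $[-1,1]$ and has nonpositive mean. By Hoeffding's inequality it exceeds $\epsilon/6$ with probability at most $\nu/n$. Hence $\sum_{j<n}\mathbb E\Phi_j(Z^{(j)})\le1+\nu$, and Lemma 3.1 applies.

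Now average over $y$ as well. By (1), in every $Z^{(j)}$ the average of row $j^*$ exceeds that of each other row by at least $\epsilon/3$ in expectation. If $j^*<n$, Hoeffding's inequality and a union bound give $\mathbb EM_{j^*}\ge(1-\nu)/(1+\nu)\ge1-2\nu$. If $j^*=n$, they give $\sum_{j<n}\mathbb EM_j\le\nu$. ∎

## Appendix C: Proof of Proposition 3.5

If $\|\operatorname{Im}X\|<2\pi$, then $W_A(X)$ has positive real part, so its principal logarithm is holomorphic. For real $x$ and $X\in B(x,1)$,
$$|W_A(X)/W_A(x)-1|\le e^{1/4}-1<0.29,$$
and therefore $|\log W_A(X)-\log W_A(x)|\le1/2$. Call a function of the form $W_{A'}/W_A$ a *ratio*. A positive multiple of a product of at most $K$ ratios is then $K$-stable.

Let $[n]=A_0\supset A_1\supset\dots\supset A_{h'}=\{j\}$ be the path to leaf $j$, where $h'\le h$. Put $\pi_l=W_{A_l}/W_{A_{l-1}}$. Both $\pi_l$ and $1-\pi_l$ are ratios, and
$$F_j=\prod_{l=1}^{h'}\ \sum_{u=J+1}^{2J+1}\binom{2J+1}u\pi_l^u(1-\pi_l)^{2J+1-u}.$$
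Expand the product. In each term, take one factor $\pi_l$ from every level. These factors telescope to the single ratio $W_{\{j\}}/W_{[n]}$. Each term is thus a positive multiple of a product of at most $2Jh+1$ ratios.

Next, $\operatorname{Maj}'(\pi)$ is a positive multiple of $\pi^J(1-\pi)^J$, and
$$\partial_j\pi_l=\tfrac14\pi_l(1-\pi_l)\,W_{\{j\}}/W_{A_l}.$$
After the same telescoping, $\partial_jF_j$ is a positive combination of products of at most $2Jh+3$ ratios.

For $j<n$, only $\pi_1$ depends on $x_n$, and $\partial_n\pi_1=-\frac14\pi_1(1-\pi_1)$. So the same description holds for $-\partial_nF_j$. Since $2Jh+3\le K$, all these functions lie in $\mathcal C_K$.

Finally, $\operatorname{Maj}(\pi)\le4^J\pi^{J+1}$, which gives
$$F_j\le4^{Jh}\big(W_{\{j\}}/W_{[n]}\big)^{J+1}.$$
If $x_j<\max_lx_l-48h$, the last ratio is at most $e^{-12h}$. Since $n\le2^h$ and $h(J+1)>\kappa$, the sum over such $j$ is at most $(4e^{-12})^{h(J+1)}\le e^{-10\kappa}$. ∎

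## Appendix D: Proof of Theorem 3.6

For $P$ holomorphic near $x$, write $P(x+u)=\sum_qP_q(u)$, with $P_q$ homogeneous of degree $q$. Put $[P_q]=\sup_{\|u\|\le1}|P_q(u)|$. If $P$ is holomorphic near $B(x,r)$, Cauchy's estimate along complex lines gives
$$[P_q]\le r^{-q}\sup_{B(x,r)}|P|. \tag{6}$$

**Lemma D.1.** *Let $P$ be entire, let $\|v_t\|\le\eta'$ for all $t$, and expand $P$ at $x=\sum_tv_t$. Then*
$$|\Lambda_VP-P(x)|\le\sum_{q\ge2}[P_q]\,(6m\eta'^2q)^{q/2}.$$

*Proof.* Write
$$P\Big(x+\sum_t\zeta_tv_t\Big)=\sum_{\mathbf u\in\mathbb N_0^m}c_{\mathbf u}\zeta^{\mathbf u}.$$
Then $\Lambda_VP$ is obtained by applying $\prod_t(1+\partial/\partial\zeta_t)$ at $\zeta=(-1,\dots,-1)$. This can be done termwise, and it sends $\zeta^{\mathbf u}$ to $\prod_t(-1)^{u_t}(1-u_t)$. The constant term gives $P(x)$, and the linear terms give zero.

Let $|\mathbf u|=q\ge2$. Apply Cauchy's estimate to $P_q(\sum_t\zeta_tv_t)$ with radii $u_t/(q\eta')$, setting $\zeta_t=0$ when $u_t=0$. With the convention $0^0=1$, this gives
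$$|c_{\mathbf u}|\le[P_q]\frac{(q\eta')^q}{\prod_tu_t^{u_t}}\le[P_q]\frac{(q\eta')^q}{\prod_tu_t!}.$$
The sum $\sum_{|\mathbf u|=q}\prod_t|1-u_t|/u_t!$ is the coefficient of $w^q$ in $\psi(w)^m$, where
$$\psi(w)=1+\sum_{u\ge2}\frac{(u-1)w^u}{u!}=2+(w-1)e^w.$$
For $0\le w\le1$ we have $\psi(w)\le1+w^2$. For $w\ge1$ we have $\psi(w)\le we^w\le e^{2w-1}$. So $\psi(w)\le e^{w^2}$ for all $w\ge0$. Evaluating at $w^2=q/(2m)$ bounds the coefficient by $(2em/q)^{q/2}$. The lemma follows because $2e<6$. ∎

From (3) and $m\ge K$ we have
$$m\eta^2k=10^{-4},\qquad m\eta^2K=10^{-5},\qquad\eta K\le1/300.$$
In particular, $(6m\eta^2q)^{1/2}\le1/16$ for $q\le k$. So if $\|v_t\|\le\eta$ for all $t$, Lemma D.1 and (6) give
$$|\Lambda_VP|\le2\sup_{B(\sum_tv_t,\,1/8)}|P|\qquad\text{for every polynomial $P$ of degree at most $k$.} \tag{7}$$

**Proof of Theorem 3.6.** By linearity we may assume that $f=e^g$ is $K$-stable. We factor out an exponential, on which $\Lambda_V$ can be computed exactly.

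**Step 1: Choice of the expansion point.** By (6), $|\partial_vg(x')|\le K\|v\|$ at every real $x'$. The continuous map
$$x'\longmapsto\sum_t\frac{v_t}{1+\partial_{v_t}g(x')}$$
therefore sends $\mathbb R^n$ into the real ball of radius $2m\eta^2K=2\cdot10^{-5}$ about $x$. By Brouwer's theorem it has a fixed point $x^\circ$ in this ball. Put
$$\lambda_t=\partial_{v_t}g(x^\circ),\qquad v_t'=\frac{v_t}{1+\lambda_t},\qquad \ell(X)=g(x^\circ)+\nabla g(x^\circ)\cdot(X-x^\circ).$$
Then $|\lambda_t|\le\eta K$, $\|v_t'\|\le2\eta$ and $\sum_tv_t'=x^\circ$.

On $B(x^\circ,1)$ the function $g-\ell$ is bounded by $2K$, and it vanishes to second order at $x^\circ$. The Schwarz lemma along complex lines gives
$$|g(X)-\ell(X)|\le2K\|X-x^\circ\|^2\qquad\text{on }B(x^\circ,1). \tag{8}$$
Define
$$\chi=e^{g-\ell},\qquad Q=T_{x^\circ}\chi,\qquad G=e^\ell Q.$$
The function $G$ is entire.

**Step 2: Computing $\Lambda_VG$.** For every entire $P$,
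$$(1+\partial_{v_t})(e^\ell P)=(1+\lambda_t)\,e^\ell\,(1+\partial_{v_t'})P.$$
Since $\ell(0)=\ell(x)-\sum_t\lambda_t$, it follows that
$$\Lambda_VG=e^{\ell(x)}\Big(\prod_t(1+\lambda_t)e^{-\lambda_t}\Big)\Lambda_{V'}Q.$$
The product is at most $1$ and at least $\exp(-\sum_t\lambda_t^2)\ge e^{-K/100}$.

For $2\le q\le k$, apply (6) and (8) at $x^\circ$ with $r=\sqrt{q/k}$. This gives
$$[\chi_q]\le e^{2Kq/k}(k/q)^{q/2}\le(1.5k/q)^{q/2}.$$
Lemma D.1 with $\eta'=2\eta$ now yields
$$|\Lambda_{V'}Q-1|\le\sum_{q\ge2}(36m\eta^2k)^{q/2}=\sum_{q\ge2}0.06^q<0.01.$$
Therefore
$$0.99\,e^{-K/100}\le e^{-\ell(x)}\Lambda_VG\le1.01. \tag{9}$$

**Step 3: Comparing $G$ with $T_xf$.** By (6) and (8), $[\chi_q]\le e^{2K}$ for all $q$. Since $B(x,1/8)\subset B(x^\circ,1/4)$, on $B(x,1/8)$ we have
$$|G-f|=|e^\ell|\,|Q-\chi|\le\tfrac13e^{\ell(x)}e^{3K}4^{-k}.$$
For $r\ge1$, on $B(x,r)\subset B(x^\circ,2r)$ we have
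$$|G|\le e^{\ell(x)+Kr}\cdot2e^{2K}(2r)^k\le e^{\ell(x)+2kr}.$$
Expand $G$ at $x$. For $q>k$, the choice $r=q/k$ in (6) gives $[G_q]\le e^{\ell(x)}(e^2k/q)^q$. Hence
$$[G_q](6m\eta^2q)^{q/2}\le e^{\ell(x)}(6e^4m\eta^2k)^{q/2}\le e^{\ell(x)}4^{-q}.$$
The homogeneous parts of $G-T_xf$ at $x$ are those of $G-f$ for $q\le k$, and those of $G$ for $q>k$. By Lemma D.1 and (6),
$$|\Lambda_V(G-T_xf)|\le2\sup_{B(x,1/8)}|G-f|+\tfrac13e^{\ell(x)}4^{-k}\le e^{\ell(x)}e^{-10K}. \tag{10}$$

Finally, (8) gives $|\ell(x)-g(x)|\le K/100$. Together with (9), (10) and $K\ge5$, this gives $e^{-K}f(x)\le\Lambda_VT_xf\le e^Kf(x)$. ∎

## Appendix E: Proof of Theorem 3.7

Put $\tau=e^{-9K}$. Every $\varphi\in\mathcal C_K$ satisfies $|\varphi|\le e^K\varphi(x)$ on $B(x,1)$. If $x'\in B(x,1/20)$, then $B(x',0.95)\subset B(x,1)$ and $B(x,1/4)\subset B(x',0.3)$. By (6),
$$|T_{x'}\varphi-\varphi|\le e^K\varphi(x)\sum_{q>k}3^{-q}\le\tau\varphi(x)\qquad\text{on }B(x,1/4). \tag{11}$$

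Fix $t$. Let $V^-$ be $V$ with $v_t$ replaced by zero, and let $x^-=x-v_t$. For $u\in\mathbb C^n$, let $V+u$ be $V$ with $v_t$ replaced by $v_t+u$. The definition of $\Lambda$ gives
$$\Lambda_{V+u}P=\Lambda_VP+\Lambda_{V^-}\partial_uP. \tag{12}$$

**Part 1.** Suppose $\varphi=\partial_jf\in\mathcal C_K$. Let $N(X)=\varphi_k(X-x)$ be the degree-$k$ term of $T_x\varphi$. Differentiating the Taylor polynomial in its argument and in its center gives
$$\partial_jT_xf=T_x\varphi-N,\qquad\frac{\partial}{\partial x_j}T_xf=N.$$
By (12),
$$\frac1\eta\frac{\partial\mathcal Lf}{\partial z_{jt}}=\Lambda_{V^-}(T_x\varphi-N)+\Lambda_VN.$$
On $B(x,1/4)$ we have $|N|\le e^K4^{-k}\varphi(x)\le\tau\varphi(x)$. By (11), the polynomial $T_x\varphi-N-T_{x^-}\varphi$ is bounded there by $3\tau\varphi(x)$. This ball contains $B(x^-,1/8)$. So (7) and Theorem 3.6 give
$$\frac1\eta\frac{\partial\mathcal Lf}{\partial z_{jt}}\ge\Lambda_{V^-}T_{x^-}\varphi-8\tau\varphi(x)\ge e^{-K}\varphi(x^-)-8\tau\varphi(x).$$
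Since $\varphi(x^-)\ge e^{-K}\varphi(x)$ and $e^{-2K}>8\tau$, the right side is positive. This argument uses stability only for $\varphi$, so applying it to $-f$ gives the second assertion.

**Part 2.** For complex $u$ with $\|u\|\le1/20$, write
$$\Lambda_{V+u}T_{x+u}f=\Lambda_{V+u}T_xf+\mathcal R(u),$$
where
$$\mathcal R(u)=\Lambda_{V+u}P^u,\qquad P^u=T_{x+u}f-T_xf.$$
The term $\Lambda_{V+u}T_xf$ is affine in $u$, and $\mathcal R$ is holomorphic.

By (11), $|P^u|\le2\tau f(x)$ on $B(x,1/4)$. Since $1/8+\eta+1/20\le1/4$, Cauchy's estimate gives $|\partial_uP^u|\le2\tau f(x)$ on $B(x^-,1/8)$. Then (7) and (12) give $|\mathcal R(u)|\le8\tau f(x)$.

For $\|u\|\le\eta$, by (6), the terms of $\mathcal R$ of degree at least two have total modulus at most
$$8\tau f(x)\sum_{q\ge2}(20\eta)^q\le6400\,\eta^2\tau f(x)\le\frac{\tau f(x)}m\le\frac\gamma m\,\mathcal Lf(z).$$
The last step uses Theorem 3.6.

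Now replace column $t$ of $z$ by a random vector $Z_t\in[0,1]^n$ with mean $z_t$. Then $u=\eta(Z_t-z_t)$ has mean zero and norm at most $\eta$, so the linear terms vanish in expectation. The expected value of $\mathcal Lf$ is thus multiplied by a factor in $[1-\gamma/m,\,1+\gamma/m]$. This holds whatever the other columns are.

Replace the columns one at a time, conditioning on those already replaced. The total factor lies between $(1-\gamma/m)^m\ge1-\gamma$ and $(1+\gamma/m)^m\le e^\gamma$. ∎

## Appendix F: Proofs of Lemma 4.2 and Proposition 4.3

**Proof of Lemma 4.2.** It suffices to change the law of one column $t$ from $\mathcal D$ to $\mathcal D'$, while the other columns are independent and each has one of these two laws.

Condition on forecaster $j$'s reports in the other columns. These columns remain independent. By calibration, each such report is the conditional mean of its outcome. Let $A(r,y,w)$ be the conditional expectation of $M_j$ when column $t$ is set to own report $r$, outcome $y$ and rival reports $w$.

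Fix $w_0,w_1$ and $p\in(0,1)$. Consider the belief that uses the conditional laws just described in the other columns. In column $t$, it draws $y_t\sim\mathrm{Bernoulli}(p)$ and sets the rival reports to $w_{y_t}$. By truthfulness, $r=p$ attains the maximum in
$$\Gamma_{w_1}(o)=\max_r\big\{A(r,1,w_1)+o\,A(r,0,w_0)\big\},\qquad o=\frac{1-p}p.$$
So $\Gamma_{w_1}$ is a finite convex function on $(0,\infty)$ with subgradient $A(p,0,w_0)$ at $o$. This subgradient does not depend on $w_1$.

Two finite convex functions on an open interval that share a subgradient at every point differ by a constant. Hence $A(p,1,w_1)-A(p,1,w_1')$ does not depend on $p\in(0,1)$. Exchanging the two outcomes gives the same conclusion for $y=0$. Therefore
$$A(r,y,w)=A_1(r,y)+A_2(w,y)\qquad\text{for }r\in(0,1).$$
Both terms have the same expectation under $\mathcal D$ and $\mathcal D'$. ∎

**Proof of Proposition 4.3.**

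**Step 1: A polynomial identity.** For each $j$, modify the hard instance as follows. The other forecasters keep their random types and reports. Forecaster $j$ is informed on each event with probability $\mu$, independently of everything else. Let $H_j(\mu,b)$ be her probability of winning, and let $H=\sum_jH_j$.

Conditioning on her informed events and on the signs gives
$$H(\mu,b)=\sum_{u\in\{0,1\}^m}\ \sum_{\xi\in\{\pm1\}^m}c_{u,\xi}\prod_{t=1}^m\mu^{u_t}(1-\mu)^{1-u_t}\,\frac{1+b\xi_t}2, \tag{13}$$
with coefficients $c_{u,\xi}\ge0$ that do not depend on $(\mu,b)$.

Given all the types, the columns are i.i.d. in both the original instance and the modified one with $\mu=\mu(s_j,b)$. Their laws satisfy the hypotheses of Lemma 4.2. Apply the lemma, average over the types of the rivals, which are independent of $s_j$, and sum over $j$. We obtain
$$\mathbb E_s\,H(\mu(s,b),b)=1\qquad(-1\le b\le1), \tag{14}$$
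$$\mathbb P_{b=0}(\text{a novice wins})=\alpha H(\tfrac12,0). \tag{15}$$
The left side of (14) is a polynomial in $b$, so (14) also holds at $b=8\beta\mathrm i$. By (5),
$$\mathbb E_s\Psi(s)=1,\qquad\text{where }\Psi(s)=H\big(\tfrac12-\beta\log s,\ 8\beta\mathrm i\big).$$
With the principal logarithm, $\Psi$ is holomorphic in the right half-plane.

**Step 2: A bound on the unit circle.** Let $\mathcal A$ be the arc $\{|s|=1,\ \operatorname{Re}s\ge\rho\}$. On $\mathcal A$ we have $\log s=\mathrm i\arg s$, so
$$\big|\tfrac12\pm\beta\log s\big|\le\tfrac12e^{5\beta^2},\qquad|1\pm8\beta\mathrm i|\le e^{32\beta^2}.$$
The coefficients in (13) are nonnegative. Hence
$$\max_{\mathcal A}|\Psi|\le e^{37m\beta^2}H(\tfrac12,0). \tag{16}$$

**Step 3: Moving the contour.** Let $\omega_0=\sqrt{1-\rho^2}$. The chord and the arc $\mathcal A$ have the same endpoints and bound a region in the right half-plane. On the chord, $e^{-d\omega^2}=e^{d(s-\rho)^2}$. With $\mathcal A$ oriented counterclockwise, Cauchy's theorem gives
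$$\int_{-\omega_0}^{\omega_0}e^{-d\omega^2}\Psi(\rho+\mathrm i\omega)\,d\omega=\frac1{\mathrm i}\int_{\mathcal A}e^{d(s-\rho)^2}\Psi(s)\,ds.$$
The arc has length at most $\pi$, and $|s-\rho|\le1$ on it. The normalizing constant of the density of $\omega$ is at least $2\omega_0e^{-d}\ge e^{-d}$. The novice type $s=1$ also lies on $\mathcal A$. Therefore
$$1=\mathbb E_s\Psi(s)\le\pi e^{2d}\max_{\mathcal A}|\Psi|.$$
Combining this with (15), (16) and $\alpha=\frac12e^{-d}$ gives
$$\mathbb P_{b=0}(\text{a novice wins})\ge\frac1{2\pi}\exp(-3d-37m\beta^2).\qquad∎$$
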